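\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\TP}{\mathit{TPoA}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Beyond Uniform Taxes: Lotteries Lower the Taxed\\ Price of Anarchy from $\sqrt H$ to $\Theta(H^{1/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner taxes the use of a single public good by a continuum of agents. She knows the externality and observes the total load, but does not know the demand. Babaioff, Mundel and Nisan proved that if the marginal externality varies by a factor of at most $H$, then the best worst-case price of anarchy of a load-dependent tax is $\sqrt H$. We show that this barrier comes from charging all users the same price. If each agent's price is drawn by lottery from $k$ load-dependent levels, independently of her preferences, the tight bound is $\Theta(H^{k/(3k-1)})$. With unrestricted lotteries it is $(1+o(1))(H/4)^{1/3}$. We also determine the exact taxed price of anarchy of every continuous non-decreasing externality function, both for ordinary taxes and for unrestricted lotteries. For concave externalities, where ordinary taxes have unbounded loss, the worst-case value under lotteries is exactly $2$. The results carry over to ride sharing. When only users bear the externality, the tight bound is $\Theta(H^{1/3})$ with or without lotteries.
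\end{abstract}

\section{Introduction}

This paper asks how well a tax can control the use of a shared resource when the demand for it is unknown. Each member of a large population either uses the resource, and thereby harms everyone, or turns to an alternative whose cost only she knows. Two examples to keep in mind are the following.
\begin{itemize}
\item A city sets a toll that responds to the traffic on a road, without knowing how much commuters dislike the bus.
\item A regulator sets an emission fee that responds to total emissions, without knowing the cost of clean technology to each polluter.
\end{itemize}
When the harm is convex in total use, Pigou's marginal cost tax \cite{Pigou} makes every equilibrium efficient. When it is not, as happens if the harm saturates, the population may settle in an equilibrium that is far from optimal. We study how far this loss can be reduced.

\subsection{Public-Good Congestion Games}

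We work in the model of Babaioff, Mundel and Nisan \cite{BMN}. If a fraction $x$ of the population, the \emph{load}, uses the good, everyone bears an externality $l(x)$. An agent of type $i\in[0,1]$ who does without the good bears an additional cost $\alpha(i)$. Throughout, $l$ is continuous and non-decreasing, $\alpha$ is non-increasing, and both are non-negative. The planner knows $l$ but not $\alpha$, and charges each user a tax $t(x)$, which is a transfer and does not count towards the social cost. The \emph{taxed price of anarchy} is the ratio of the worst equilibrium cost to the optimal cost, for the best tax and the worst $\alpha$.

Let $\LL_H$ be the family of externality functions whose slope varies by a factor of at most $H$. The main theorem of \cite{BMN} states that the taxed price of anarchy of $\LL_H$ is $\sqrt H$. We improve on it in two ways. Within the same model, we find the exact value for every individual function $l$. We then enlarge the class of taxes, without giving the planner more information, and go below $\sqrt H$.

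In a \emph{lottery tax}, each agent receives a non-transferable ticket, uniform in $(0,1)$ and independent of her type, and sees it before she acts. Her tax depends on her ticket and on the total load. The planner still observes only the total load, and still pays no subsidies. We write $\TP_k$ for the taxed price of anarchy when at most $k$ different prices are charged at each load. Thus $\TP_1$ is the quantity studied in \cite{BMN}, and $\TP_\infty$ allows any lottery.

\medskip\noindent
\textbf{Theorem (``Exact Value'').} For every externality function $l$, $\TP_1(l)$ is the infimum of the numbers $\rho>1$ such that
\[
\frac{l(x)-\rho\, l(y)}{x-y}\;\le\;\rho\cdot\frac{\rho\, l(z)-l(x)}{z-x}
\qquad\text{for all }0\le y<x<z\le 1 .
\]
The same holds for $\TP_\infty(l)$ when the leading factor $\rho$ on the right is replaced by $1+(\rho-1)z/x$.
\medskip

The taxes that achieve these ratios are explicit. One consequence concerns functions whose derivative is increasing up to a factor $\gamma$. For these, the bound $\gamma$ of \cite[Theorem 2]{BMN} improves to $\sqrt\gamma$ with an ordinary tax, and no lottery does better on that family. Another concerns concave functions, which include the hard instances of \cite{BMN}. A lottery achieves ratio $2$ for all of them, whereas no ordinary tax achieves a finite ratio even for $l(x)=\sqrt x$.

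Our main result determines the worst case over $\LL_H$ for every number of prices. For $k=\infty$, read $k/(3k-1)$ as $1/3$.

\medskip\noindent
\textbf{Theorem (``Upper Bound'').} Let $H>1$ and $k\in\{1,2,\dots,\infty\}$. Every $l\in\LL_H$ admits a lottery tax with at most $k$ prices under which, for every $\alpha$, an equilibrium exists and all equilibria cost at most $H^{k/(3k-1)}$ times the optimum.

\medskip\noindent
\textbf{Theorem (``Lower Bound'').} For all such $H$ and $k$, $\TP_k(\LL_H)\ge\frac14H^{k/(3k-1)}$.
\medskip

In particular, two prices beat every ordinary tax in the worst case, for every $H>1$. For each fixed $k$ we also find the leading constant as $H\to\infty$; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Family & one price & two prices & any lottery\\
\midrule
$\LL_H$ & $\sqrt H$ \cite{BMN} & $\sim(4H^2/27)^{1/5}$ & $\sim(H/4)^{1/3}$\\
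concave & $\infty$ \cite{BMN} & $\infty$ & $2$\\
derivative increasing up to a factor $\gamma$ & $\sqrt\gamma$ & $\sqrt\gamma$ & $\sqrt\gamma$\\
\bottomrule
\end{tabular}
\caption{The taxed price of anarchy of three families of externality functions.}
\label{tab}
\end{table}

It may seem odd that a lottery helps, since it admits some agents who value the good less than others whom it excludes. Its advantage is that it makes the load informative. Under a single price, a small load is consistent with a huge mass of agents whose value lies just below that price. If prices are uniform on $[0,c]$, an agent of value $a\le c$ enters with probability $a/c$. A load of $x$ then certifies that the excluded agents have total value at most $cx$.

\subsection{Ride Sharing Games}

Two variants of the model are considered in \cite{BMN}. In \emph{ride sharing games} the alternative is a carpool, which adds some load and may pay part of the toll. Our results transfer to these games by a change of variables. In the \emph{train model} only users of the good bear the externality, and \cite{BMN} shows that the loss is unbounded. We give the exact value for ordinary tolls in this model too. On $\LL_H$ we show that the loss lies between $H^{1/3}/4$ and $H^{1/3}$, whatever the number of prices.

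\medskip
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:bounds} proves the theorems above. Sections~\ref{sec:rs} and~\ref{sec:train} treat the two variants. The appendices prove that equilibria exist under our taxes, and that a single random price shared by all agents still loses $\Omega(\sqrt H)$.

\subsection{Related Work}\label{sec:related}

The closest work is \cite{BMN}, from which we take the model and the performance measure. We know of no later improvement of its bounds. Its lower bound uses step-shaped demands that make a chosen load an equilibrium, and our Lemma~\ref{lem:nec} extends that device. The price of anarchy is due to Koutsoupias and Papadimitriou \cite{KP}, and our Lemma~\ref{lem:suf} is in the spirit of smoothness arguments \cite{Roughgarden}. Taxes that minimize the price of anarchy of atomic congestion games are designed in \cite{PCFM,PG}.

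Sandholm studied load-dependent externality pricing by a planner who does not know preferences. He obtained global stability of efficient behavior under a concavity condition on aggregate payoffs \cite{Sandholm05}, and long-run selection of efficient behavior under logit dynamics \cite{Sandholm07}. We assume no dynamics and bound all equilibria.

Treating identical agents differently is an old idea. Stiglitz \cite{Stiglitz} made a case for random taxation, and Daganzo \cite{Daganzo} combined rationing with road pricing to obtain Pareto improvements. Segal \cite{Segal} and Winter \cite{Winter} used discriminatory offers to remove unwanted equilibria when preferences are known. Acting with probability proportional to a cost, so that the number of actions tracks the total cost, is the idea behind Meyerson's online facility location algorithm \cite{Meyerson}. Our lotteries put that idea to work in equilibrium.

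\section{The Model}\label{sec:model}

An \emph{externality function} is a continuous non-decreasing $l:[0,1]\to\mathbb R_{\ge0}$. An \emph{individual cost function} is a non-increasing $\alpha:[0,1]\to\mathbb R_{\ge0}$. The cheapest outcome with load $z$ gives the good to the types in $[0,z]$, so we set
\[
SC(z)=l(z)+\int_z^1\alpha(i)\,di,\qquad \OPT=\min_{0\le z\le1}SC(z).
\]

\begin{definition}[Lottery Tax $t$]
An agent is a pair $(i,u)$ of a type and a ticket, and the population is uniform on $[0,1]\times(0,1)$. A \emph{lottery tax} is a function $t:[0,1]\times(0,1)\to\mathbb R_{\ge0}$, non-decreasing in its second argument. At load $x$, a user with ticket $u$ pays $t(x,u)$. We call $t$ a \emph{$k$-price tax} if $t(x,\cdot)$ takes at most $k$ values for each $x$. For $k=\infty$ there is no restriction.
\end{definition}

Since everyone bears $l(x)$, an agent only compares $t(x,u)$ with $\alpha(i)$. We may assume that the users of each type hold the lowest tickets, as exchanging indifferent agents of one type affects neither load nor cost.

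\begin{definition}[Equilibrium $q$]
Let $q:[0,1]\to[0,1]$ be measurable, where $q(i)$ is the fraction of type $i$ that uses the good, and let $x=\int_0^1q$ be its load. Then $q$ is an \emph{equilibrium} if, for every type $i$ and ticket $u$,
\begin{equation}\label{eq:eq}
u<q(i)\ \Rightarrow\ t(x,u)\le\alpha(i),\qquad\quad u>q(i)\ \Rightarrow\ t(x,u)\ge\alpha(i).
\end{equation}
Its social cost is $SC[q]=l(x)+\int_0^1\alpha(i)(1-q(i))\,di$.
\end{definition}

The cost $SC[q]$ includes the misallocation caused by the lottery.

\begin{definition}[Taxed Price of Anarchy $\TP_k$]
A tax \emph{guarantees} $\rho\ge1$ for $l$ if $SC[q]\le\rho\cdot\OPT$ for every $\alpha$ and every equilibrium $q$. We let $\TP_k(l)$ be the infimum of the ratios guaranteed by $k$-price taxes, or $\infty$ if there are none. For a family $\LL$, let $\TP_k(\LL)=\sup_{l\in\LL}\TP_k(l)$.
\end{definition}

For a one-price tax, $x$ is an equilibrium load exactly when it lies between the measures of $\{\alpha>t(x)\}$ and $\{\alpha\ge t(x)\}$, and then $SC[q]=SC(x)$. So $\TP_1$ coincides with the taxed price of anarchy of \cite{BMN}. As there, a game without equilibria imposes no constraint. To show that our main bounds do not exploit this convention, call a tax \emph{proper} if an equilibrium exists for every $\alpha$. The taxes we construct are proper whenever $l$ is positive on $(0,1]$, which includes all of $\LL_H$.

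\begin{definition}[The Families $\LL_H$ and $\AC_\gamma$]
Write $\sigma(y,z)=(l(z)-l(y))/(z-y)$ for $y<z$. For $H>1$, $l\in\LL_H$ if there is $m>0$ with $m\le\sigma(y,z)\le Hm$ for all $y<z$. For $\gamma>1$, $l\in\AC_\gamma$ if $\sigma(y,x)\le\gamma\,\sigma(x,z)$ for all $y<x<z$.
\end{definition}

In \cite{BMN} the functions have a left derivative $l'$. A chord slope then lies between the infimum and the supremum of $l'$ over the chord. Hence $\LL_H$ contains the family of that name in \cite{BMN}, and $\AC_\gamma$ contains every $l$ with $h\le l'\le\gamma h$ for some positive non-decreasing $h$. Our lower bounds for these families use piecewise linear functions, and hold for the narrower definitions as well.

\section{Bounds on TPoA}\label{sec:bounds}

We first give a necessary condition and a sufficient condition for a tax to guarantee a ratio $\rho$. These yield the exact value for each $l$, and then the tight bounds for $\LL_H$. Given $l$ and $\rho>1$, we always write
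\[
\theta=\rho-1,\qquad
\mu(x)=\max\Big\{0,\ \sup_{0\le y<x}\frac{l(x)-\rho\,l(y)}{x-y}\Big\}\quad(x>0),\qquad
t_0=\inf_{0<z\le1}\frac{\rho\,l(z)-l(0)}{z}.
\]

\begin{observation}\label{obs:mu}
The function $\mu$ is finite, and it is continuous at every $x>0$ with $l(x)>0$.
\end{observation}
\begin{proof}
If $l(x)=0$ then $\mu(x)=0$. Otherwise choose $0<\delta<x/2$ so that $l(x')<\rho\,l(y)$ whenever $x'$ and $y$ are within $2\delta$ of $x$. For $|x'-x|<\delta$, only $y\in[0,x-2\delta]$ matters in the definition of $\mu(x')$. On this fixed compact range of $y$ the quotient is jointly continuous in $(x',y)$.
\end{proof}

\begin{lemma}[Necessary Condition]\label{lem:nec}
If a lottery tax $t$ guarantees $\rho>1$, then for all $0<x<z\le1$, with $u=x/z$,
\[
\frac{\mu(x)\,u}{\theta+u}\;\le\;t(x,u)\;\le\;\frac{\rho\,l(z)-l(x)}{z-x}.
\]
\end{lemma}
\begin{proof}
Let $p=t(x,u)$. For the right inequality, set $(\alpha,q)=(p,u)$ on $[0,z]$ and $(\alpha,q)=(0,0)$ elsewhere. This is an equilibrium with load $x$ and cost $l(x)+p(z-x)$, while $\OPT\le SC(z)=l(z)$.

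For the left inequality, fix $0\le y<x$ and $w\in(u,1)$. Set $(\alpha,q)=(t(x,w),w)$ on $[0,y/w)$, set $(\alpha,q)=(p,u)$ on the next interval of length $(x-y)/u$, and set $(\alpha,q)=(0,0)$ elsewhere. The two intervals have total length at most $x/u=z\le1$. The function $\alpha$ is non-increasing, and $q$ is an equilibrium with load $x$. Comparing it with $SC(y/w)$ gives
\[
l(x)+p(1-u)\frac{x-y}{u}\;\le\;\rho\Big(l(y/w)+p\,\frac{x-y}{u}\Big).
\]
Letting $w\to1$ we obtain $l(x)-\rho\,l(y)\le p(x-y)(\theta+u)/u$. Since $y$ was arbitrary and $p\ge0$, the claim follows.
\end{proof}

\begin{lemma}[Sufficient Condition]\label{lem:suf}
Let $\rho>1$ and let $t$ be a lottery tax with $t(0,\cdot)\equiv t_0$. Suppose that for each $x\in(0,1]$ there is a continuous concave $g:[0,1]\to\mathbb R$ such that, with $\mu=\mu(x)$,
\begin{enumerate}
\item[(a)] $\mu u/(\theta+u)\le t(x,u)\le\mu$ and $(1-u)\,t(x,u)\le g(u)$ for all $u\in(0,1)$;
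\item[(b)] $g(u)+\mu u$ is non-decreasing in $u$;
\item[(c)] $l(x)+z\,g(x/z)\le\rho\,l(z)$ for all $z\in(x,1]$.
\end{enumerate}
Then $t$ guarantees $\rho$.
\end{lemma}
\begin{proof}
Let $q$ be an equilibrium with load $x$, and let $z\in[0,1]$. We show that $SC[q]\le\rho\,SC(z)$. If $x=0$, then $\alpha\le t_0$ almost everywhere, so $SC[q]\le l(0)+t_0z+\int_z^1\alpha\le\rho\,SC(z)$.

Now let $x>0$. Letting $u$ approach $q(i)$ from below and from above in \eqref{eq:eq}, and using (a), we get for every type
\begin{equation}\label{eq:type}
\alpha\,(\theta+q)\ge\mu q,\qquad \alpha\,(1-q)\le\mu(1-q),\qquad \alpha\,(1-q)\le g(q).
\end{equation}
The first inequality is trivial when $q=0$. The other two are trivial when $q=1$, as $g\ge0$ by (a) and continuity. By the first inequality,
\begin{align}
SC[q]-\rho\,SC(z)&=l(x)-\rho\,l(z)+\int_0^z\alpha\,(1-q)-\int_z^1\alpha\,(\theta+q)\notag\\
&\le l(x)-\rho\,l(z)-\mu x+\int_0^z\big(\alpha\,(1-q)+\mu q\big).\label{eq:gap}
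\end{align}

\emph{First case: $z\le x$.} By \eqref{eq:type} the last integrand is at most $\mu$. So \eqref{eq:gap} is at most $l(x)-\rho\,l(z)-\mu(x-z)$, which is non-positive by the definition of $\mu$ (and trivially if $z=x$).

\emph{Second case: $z>x$.} By \eqref{eq:type} the integrand is at most $g(q)+\mu q$, a concave non-decreasing function of $q$. The mean of $q$ on $[0,z]$ is at most $x/z$. By Jensen's inequality the integral is at most $z\,g(x/z)+\mu x$, so \eqref{eq:gap} is non-positive by (c).
\end{proof}

\subsection{The Exact Value for Every Externality Function}

\begin{theorem}[Exact Value]\label{thm:exact}
Let $l$ be an externality function and let $\rho>1$.
\begin{enumerate}
\item Some one-price tax guarantees $\rho$ if and only if
\begin{equation}\label{eq:one}
\frac{l(x)-\rho\,l(y)}{x-y}\le\rho\cdot\frac{\rho\,l(z)-l(x)}{z-x}\qquad\text{for all }0\le y<x<z\le1.
\end{equation}
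In that case $t(x)=\mu(x)/\rho$ does so.
\item Some lottery tax guarantees $\rho$ if and only if
\begin{equation}\label{eq:many}
\frac{l(x)-\rho\,l(y)}{x-y}\le\Big(1+\frac{\theta z}{x}\Big)\cdot\frac{\rho\,l(z)-l(x)}{z-x}\qquad\text{for all }0\le y<x<z\le1.
\end{equation}
In that case $t(x,u)=\mu(x)\,u/(\theta+u)$ does so.
\end{enumerate}
Both taxes are set to $t_0$ at load $0$. Under the respective condition, each is proper if $l$ is positive on $(0,1]$.
\end{theorem}
\begin{proof}
(1) Suppose that a one-price tax $t$ guarantees $\rho$. Letting $z\downarrow x$ in the left inequality of Lemma~\ref{lem:nec} gives $t(x)\ge\mu(x)/\rho$. The right inequality, for arbitrary $z$, then gives \eqref{eq:one}. Conversely, assume \eqref{eq:one} and apply Lemma~\ref{lem:suf} with $g(u)=\mu(1-u)/\rho$. Conditions (a) and (b) hold because $u/(\theta+u)\le1/\rho\le1$. Since $z\,g(x/z)=\mu(z-x)/\rho$, condition (c) follows from \eqref{eq:one}.

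(2) Necessity is Lemma~\ref{lem:nec}, because $(\theta+u)/u=1+\theta z/x$. For sufficiency take $g(u)=\mu u(1-u)/(\theta+u)$, so that (a) holds. The function $g(u)+\mu u=\rho\mu u/(\theta+u)$ is concave and non-decreasing, so $g$ is concave and (b) holds. Finally $z\,g(x/z)=\mu(z-x)/(1+\theta z/x)$, so (c) follows from \eqref{eq:many}.

Properness is proved in Appendix~\ref{app:exist}.
\end{proof}

The lottery in the second part has a simple form. The planner posts the list price $\mu(x)/\rho$, and ticket $u$ entitles its holder to pay the fraction $\rho u/(\theta+u)$ of it. This fraction is the same at all positive loads.

\begin{corollary}[Approximately Increasing Derivative]\label{cor:gamma}
For every $\gamma>1$ and $k\in\{1,2,\dots,\infty\}$, $\TP_k(\AC_\gamma)=\sqrt\gamma$.
\end{corollary}
\begin{proof}
The left side of \eqref{eq:one} is at most $\sigma(y,x)$ and the right side is at least $\rho^2\sigma(x,z)$. So one price guarantees $\sqrt\gamma$.

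For the lower bound, take a small $\delta>0$ and let $y=1/2$, $x=y+\delta$ and $z=x+\sqrt\delta$. Let $l(0)=0$, and let $l$ have slopes $\delta^2,\gamma,1$ on $[0,y],[y,x],[x,1]$. Comparing with the non-decreasing slopes $\delta^2,1,1$ shows that $l\in\AC_\gamma$. For fixed $\rho$, as $\delta\to0$ the two sides of \eqref{eq:many} tend to $\gamma$ and $\rho^2$.
\end{proof}

\begin{corollary}[Bounded Elasticity]\label{cor:concave}
If $l(x)/x^d$ is non-increasing on $(0,1]$ for some $d\ge1$, then $\TP_\infty(l)\le1+\sqrt d$. The supremum of $\TP_\infty(l)$ over concave $l$ is exactly $2$. In contrast, $\TP_1(l)=\infty$ for $l(x)=\sqrt x$.
\end{corollary}
\begin{proof}
We have $l(y)\ge l(x)(y/x)^d\ge l(x)\big(1-d(x-y)/x\big)$, so the left side of \eqref{eq:many} is at most $d\,l(x)/x$. The right side is at least $(\theta z/x)(\theta\,l(x)/z)=\theta^2l(x)/x$. Thus $\theta=\sqrt d$ suffices, and for concave $l$ we may take $d=1$. For $l(x)=\min\{x/\epsilon,1\}$, condition \eqref{eq:many} at the triple $(0,\epsilon,1)$ reads $1-\epsilon\le\theta(\theta+\epsilon)$, that is, $\rho\ge2-\epsilon$. For $l(x)=\sqrt x$, condition \eqref{eq:one} at $(0,x,1)$ requires $x^{-1/2}\le\rho^2/(1-x)$, which fails for small $x$.
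\end{proof}

\subsection{Tight Bounds for $k$ Prices}

For $k\in\{1,2,\dots,\infty\}$ and $H>1$, define (with $1/\infty=0$ and $0^0=1$)
\[
\lambda=1-\frac1k,\qquad
b=\max_{0\le v\le1}(1-v)v^\lambda=\frac{\lambda^\lambda}{(1+\lambda)^{1+\lambda}},\qquad
R=(bH)^{1/(2+\lambda)}.
\]
The maximum is attained at $v=\lambda/(1+\lambda)$. Note that $1/4\le b\le1$ and $1/(2+\lambda)=k/(3k-1)$.

Call $l\in\LL_H$ \emph{normalized} if $l(0)=0$ and all its chord slopes lie in $[1,H]$. For upper bounds it suffices to treat normalized functions. Indeed, we may rescale the unit of money, and adding a non-negative constant to $l$ leaves the equilibria unchanged and preserves every guarantee.

Our $k$-price tax rounds the lottery of Theorem~\ref{thm:exact} up to a geometric sequence of prices.

\begin{lemma}[Rounding]\label{lem:round}
Let $l\in\LL_H$ be normalized and let $\rho>1$. Put $r(x)=l(x)/x$ and $G(x)=\big(\rho+\theta\sqrt{r(x)}\big)^2$. If
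\begin{equation}\label{eq:round}
\mu(x)\le\rho^{2(1-\lambda)}G(x)^\lambda\qquad\text{for all }x\in(0,1],
\end{equation}
then some proper $k$-price tax guarantees $\rho$.
\end{lemma}
\begin{proof}
Set $t(0,\cdot)\equiv t_0$. Fix $x>0$ and drop it from the notation. We have $1\le r\le\mu\le H$, where $r\le\mu$ comes from $y=0$. Since $G\ge\rho^2$, condition \eqref{eq:round} gives $\beta:=G/\mu\ge1$.

For $k=\infty$ let $t(x,u)=\mu u/(\theta+u)$. For finite $k$ consider the prices
\[
p_j=\frac{\mu}{\rho}\,\beta^{-j},\qquad j=0,\dots,k-1,
\]
and let $t(x,u)$ be the smallest of them that is at least $\mu u/(\theta+u)$. This is well defined, as $p_0$ qualifies, and it is non-decreasing in $u$. By \eqref{eq:round}, the lowest price is $p_{k-1}=\mu^k/(\rho G^{k-1})\le\rho$. Rounding up to any other price increases the tax by a factor of at most $\beta$. For every $k$ we therefore have
\[
\frac{\mu u}{\theta+u}\le t(x,u)\le\mu
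\qquad\text{and}\qquad
t(x,u)\le\max\Big\{\rho,\ \frac{Gu}{\theta+u}\Big\}.
\]
Let $s=(1-u)/u$, so that $(\theta+u)/u=\rho+\theta s$. By Cauchy--Schwarz, $G\le(\rho+\theta s)(\rho+\theta r/s)$. Hence $t(x,u)\le\rho+\theta r/s$, that is,
\[
(1-u)\,t(x,u)\le g(u):=\rho(1-u)+\theta r u .
\]
This gives condition (a) of Lemma~\ref{lem:suf}. The affine function $g(u)+\mu u$ has slope $\theta r+\mu-\rho\ge0$, which is (b). For (c),
\[
l(x)+z\,g(x/z)=\rho\big(l(x)+z-x\big)\le\rho\,l(z).
\]
So $t$ guarantees $\rho$. Properness is proved in Appendix~\ref{app:exist}.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $H>1$ and $k\in\{1,2,\dots,\infty\}$. For every $l\in\LL_H$, some proper $k$-price tax guarantees $\min\{H^{k/(3k-1)},\,R+2\}$.
\end{theorem}
\begin{proof}
Let $l$ be normalized. We verify \eqref{eq:round} for each of the two values of $\rho$. Fix $x>0$. Since $l(y)\ge y$ and $\sigma(y,x)\le H$, every $y<x$ satisfies
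\begin{equation}\label{eq:two}
\frac{l(x)-\rho\,l(y)}{x-y}\le\min\big\{\rho+(r-\rho)\xi,\ \ H+\theta-\theta\xi\big\},\qquad\text{where }\xi=\frac{x}{x-y}.
\end{equation}
If $r\le\rho$, the first expression gives $\mu\le\rho$, and \eqref{eq:round} holds because $G\ge\rho^2$. Assume from now on that $r>\rho$.

\emph{First case: $\rho=H^{1/(2+\lambda)}$.} Here $G\ge\rho(\sqrt\rho+\theta)^2\ge\rho^3$. The right side of \eqref{eq:round} is therefore at least $\rho^{2+\lambda}=H\ge\mu$.

\emph{Second case: $\rho=R+2$.} The first expression in \eqref{eq:two} increases with $\xi$, the second decreases, and they agree at $\xi=(H-1)/(r-1)$. With $v=\rho/r\in(0,1)$, and using $r/(r-1)\le\rho/\theta$, we get
\[
\mu\le\rho+(H-1)\frac{r-\rho}{r-1}\le\frac{\rho}{\theta}\big(\theta+(1-v)H\big).
\]
Since $\theta=R+1$, we have $\theta+bH=\theta+R^{2+\lambda}\le\theta(1+R^{1+\lambda})\le\theta^{2+\lambda}$. Therefore
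\[
v^\lambda\mu\le\frac\rho\theta(\theta+bH)\le\rho\,\theta^{1+\lambda}\le\rho^{2-\lambda}\theta^{2\lambda}.
\]
Dividing by $v^\lambda$ gives $\mu\le\rho^{2(1-\lambda)}(\theta^2r)^\lambda$, and $\theta^2r\le G$.
\end{proof}

For the lower bound we use functions that are steep on a single interval. Given $x\in(0,1)$ and $r\in(1,H]$, let $y=x(H-r)/(H-1)$. Let $l_{x,r}\in\LL_H$ vanish at $0$ and have slopes $1,H,1$ on $[0,y],[y,x],[x,1]$. Then $l_{x,r}(x)=rx$, and
\begin{equation}\label{eq:M}
M:=\frac{l_{x,r}(x)-\rho\,l_{x,r}(y)}{x-y}=\rho+(H-1)\frac{r-\rho}{r-1}.
\end{equation}
In particular $M=H$ if $r=H$, and $M\ge(1-\rho/r)H$ if $r\ge\rho$. For $r=H$ these are, up to scaling, the concave instances of \cite{BMN}.

\begin{lemma}\label{lem:hard}
Let $r\in(1,H]$. Let $\eta=r^{-1/k}$ for finite $k$ and $\eta=r^{-1/2}$ for $k=\infty$, and let $x=1/(1+r/\eta)$. If a $k$-price tax guarantees $\rho>1$ for $l_{x,r}$, then $M\le(1+\eta)^2\rho^2r^\lambda$.
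\end{lemma}
\begin{proof}
For $0<s\le r/\eta$, let $P(s)=t(x,1/(1+s))$. Lemma~\ref{lem:nec} with $z=(1+s)x$ gives $M/(\rho+\theta s)\le P(s)\le\rho+\theta r/s$. As $P(s)\ge0$ and $\theta<\rho$, it follows that
\begin{equation}\label{eq:band}
\frac{M}{\rho(1+s)}\le P(s)\le\rho\Big(1+\frac rs\Big).
\end{equation}
For $k=\infty$, take $s=\sqrt r$. For finite $k$, consider the $k+1$ points
\[
s_0=\eta,\qquad s_j=r^{j/k}\quad(0<j<k),\qquad s_k=r/\eta .
\]
They satisfy $1+s_j\le(1+\eta)r^{j/k}$ for $j<k$, and $1+r/s_j\le(1+\eta)r^{1-j/k}$ for $j>0$. As $P$ takes at most $k$ values, $P(s_j)=P(s_{j'})$ for some $j<j'$. Applying the left half of \eqref{eq:band} at $s_j$ and the right half at $s_{j'}$ gives
\[
M\le(1+\eta)^2\rho^2r^{1-(j'-j)/k}\le(1+\eta)^2\rho^2r^\lambda.\qedhere
\]
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $H>1$ and $k\in\{1,2,\dots,\infty\}$, we have $\TP_k(\LL_H)\ge R/2\ge\frac14H^{k/(3k-1)}$. For each fixed $k$, $\TP_k(\LL_H)=(1+o(1))R$ as $H\to\infty$.
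\end{theorem}
\begin{proof}
Let $\rho>\TP_k(\LL_H)$ and $v=\lambda/(1+\lambda)$. Take $r=\min\{\rho/v,H\}$, which means $r=H$ if $v=0$. By \eqref{eq:M}, $M\ge(1-v)H$ in either case. Since $vr\le\rho$, Lemma~\ref{lem:hard} gives
\[
R^{2+\lambda}=v^\lambda(1-v)H\le(1+\eta)^2\rho^2(vr)^\lambda\le(1+\eta)^2\rho^{2+\lambda}.
\]
Thus $\rho\ge R/(1+\eta)\ge R/2$, and $b\ge1/4$ gives the first claim. Moreover $r\ge\min\{\rho,H\}\ge R/2$. So for fixed $k$, $\eta\to0$ as $H\to\infty$, uniformly in $\rho$. Together with Theorem~\ref{thm:upper}, this proves the second claim.
\end{proof}

The two lemmas also show how many prices are needed for concave externalities.

\begin{corollary}\label{cor:kconcave}
For finite $k$, the supremum of $\TP_k(l)$ over concave $l\in\LL_H$ lies between $\frac12H^{1/(2k)}$ and $1+H^{1/(2k)}$. Hence $\Theta(\log H)$ prices are necessary and sufficient for a constant ratio on this family.
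\end{corollary}
\begin{proof}
For normalized concave $l$ we have $\sigma(y,x)\le r$, so $\mu=r\le H$. With $\theta=H^{1/(2k)}$, the right side of \eqref{eq:round} is at least $\theta^2r^\lambda\ge r$, and Lemma~\ref{lem:round} applies. For the lower bound, $l_{x,H}$ is concave, and Lemma~\ref{lem:hard} with $r=H$ gives $H\le4\rho^2H^\lambda$.
\end{proof}

\section{Ride Sharing Games}\label{sec:rs}

A ride sharing game \cite{BMN} has two more parameters, $\kappa,\tau\in[0,1)$. If a fraction $x$ drives alone, the road carries the load $\kappa(x)=\kappa+(1-\kappa)x$, and everyone bears $l(\kappa(x))$. A solo driver with ticket $u$ pays $t(\kappa(x),u)$. A passenger who shares a ride pays $\tau$ times the toll for her own ticket, and bears the inconvenience $\alpha(i)$.

\begin{theorem}
For all $\kappa,\tau\in[0,1)$ and all $k$, the $k$-price taxed price of anarchy of $l$ in the ride sharing game equals $\TP_k(\tilde l)$, where $\tilde l(x)=l(\kappa(x))$. In particular, Theorem~\ref{thm:exact} applies to $\tilde l$. Corollary~\ref{cor:gamma} and Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with the slope conditions imposed on $[\kappa,1]$.
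\end{theorem}
\begin{proof}
An agent compares $\alpha(i)$ with $\tilde t(x,u)=(1-\tau)\,t(\kappa(x),u)$. So equilibria and social costs are those of the basic game with $\tilde l$ and $\tilde t$. Every $k$-price tax $\tilde t$ arises in this way. So does every externality function $\tilde l$, by taking $l$ constant on $[0,\kappa]$. Ratios of chord slopes are preserved.
\end{proof}

\section{Externality on Users Only (Train)}\label{sec:train}

In the train model, a user bears $l(x)+t(x,u)$, where $t\ge0$, and a non-user bears only $\alpha(i)$. The social cost is $C(x)+\int_0^1\alpha\,(1-q)$, where $C(x)=x\,l(x)$. This is the basic game for the externality function $C$ and the tax $l(x)+t(x,u)$. The only new feature is that this tax cannot fall below $l(x)$.

\begin{theorem}\label{thm:train}
In the train model the following hold.
\begin{enumerate}
\item Some one-price toll guarantees $\rho>1$ if and only if \eqref{eq:one} holds with $C$ in place of $l$. The toll can be taken proper if $l$ is positive on $(0,1]$.
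\item For all $H>1$ and $k\in\{1,2,\dots,\infty\}$, the $k$-price taxed price of anarchy of $\LL_H$ lies between $H^{1/3}/4$ and $H^{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Necessity follows from Theorem~\ref{thm:exact}. For sufficiency, define $\mu$ and $t_0$ from $C$. Then $\mu(x)\ge l(x)$, by taking $y=0$, and $t_0=\rho\,l(0)\ge l(0)$. Let $p(0)=t_0$, let $p(x)=\max\{\mu(x)/\rho,\,l(x)\}$ for $x>0$, and charge the toll $p(x)-l(x)\ge0$. For $x>0$ we have $\mu(x)/\rho\le p(x)\le\mu(x)$ and
\begin{equation}\label{eq:trainprice}
C(x)+p(x)(z-x)\le\rho\,C(z)\qquad\text{for all }z>x.
\end{equation}
For the first term of the maximum this follows from \eqref{eq:one}, and for the second from $z\,l(x)\le z\,l(z)$. So Lemma~\ref{lem:suf} applies with $g(u)=p(x)(1-u)$. Properness is proved in Appendix~\ref{app:exist}.

(2) For the upper bound, scale $l$ so that its slopes lie in $[1,H]$, and let $\rho=H^{1/3}$. The two sides of \eqref{eq:one} for $C$ satisfy
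\begin{equation}\label{eq:trainsides}
\frac{C(x)-\rho\,C(y)}{x-y}=l(x)+y\,\frac{l(x)-\rho\,l(y)}{x-y},
\qquad
\rho\,\frac{\rho\,C(z)-C(x)}{z-x}\ge\rho^2\big(l(x)+z\,\sigma(x,z)\big)\ge\rho^2\big(l(x)+x\big).
\end{equation}
If $l(x)\le\rho x$, then $l(y)\ge y$ bounds the left side by $l(x)+\rho x$, and \eqref{eq:one} holds. Otherwise the left side is at most $l(x)+\rho^3x$. The right side is then at least $l(x)+(\rho^3-\rho+\rho^2)x$, and \eqref{eq:one} holds again.

For the lower bound, let $\rho$ exceed the value in question. We may assume that $\rho<H/4$. Take $l=l_{x,r}$ with $x=1/2$ and $r=2\rho<H/2$. Its steep part starts at $y\ge1/4$, and $M\ge H/2$ by \eqref{eq:M}. Condition \eqref{eq:many} must hold for $C$ at $(y,1/2,1)$. By \eqref{eq:trainsides}, its left side is at least $H/8$. Since $C(1)=(r+1)/2$, its right side is at most $2\rho^2(r+1)\le6\rho^3$. Hence $\rho\ge(H/48)^{1/3}\ge H^{1/3}/4$.
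\end{proof}

\appendix
\section{Existence of Equilibria}\label{app:exist}

We write $|S|$ for the Lebesgue measure of $S$.

\begin{lemma}\label{lem:exist}
A lottery tax with $t(0,\cdot)\equiv t_0$ is proper if both of the following hold.
\begin{enumerate}
\item[(i)] For each $x>0$, the function $t(\cdot,u)$ is continuous at $x$ for almost every $u$.
\item[(ii)] For each $a>t_0$, $|\{u:t(x,u)\le a\}|/x\to\infty$ as $x\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\alpha(i)\le t_0$ for all $i>0$, there is an equilibrium with load $0$. Otherwise $\alpha\ge a>t_0$ on some interval $[0,\epsilon]$ with $\epsilon>0$. Define
\[
q_x^-(i)=|\{u:t(x,u)<\alpha(i)\}|,\qquad q_x^+(i)=|\{u:t(x,u)\le\alpha(i)\}|,\qquad D^\pm(x)=\int_0^1q_x^\pm .
\]
A profile $q$ with load $x$ is an equilibrium exactly when $q_x^-\le q\le q_x^+$. By (i) and Fatou's lemma, $D^-$ is lower semicontinuous and $D^+$ is upper semicontinuous on $(0,1]$. By (ii), $D^+(x)\ge x$ for all small $x>0$, so there is a largest $x\in(0,1]$ with this property. We claim that $D^-(x)\le x$. This is clear if $x=1$. Otherwise it follows from lower semicontinuity, as $D^-(x')\le D^+(x')<x'$ for all $x'>x$. A suitable convex combination of $q_x^-$ and $q_x^+$ therefore has load $x$, and is an equilibrium.
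\end{proof}

We now check (i) and (ii) for each of our taxes. In all cases the externality function is positive on $(0,1]$, so $\mu$ is continuous there by Observation~\ref{obs:mu}.

\paragraph{Theorem~\ref{thm:exact}(1) and Theorem~\ref{thm:train}(1).}
The price is continuous on $(0,1]$. Letting $x\downarrow0$ with $z$ fixed in \eqref{eq:one}, or in \eqref{eq:trainprice}, shows that its upper limit at $0$ is at most $t_0$. So the measure in (ii) equals $1$ for small $x$.

\paragraph{Theorem~\ref{thm:exact}(2).}
Condition (i) is immediate. Since $t(x,u)\le\mu(x)u/\theta$, the measure in (ii) is at least $\min\{1,\theta a/\mu(x)\}$. It thus suffices to show that $x\mu(x)\to0$. If $l(0)>0$, then $\mu$ vanishes near $0$. If $l(0)=0$, then \eqref{eq:many} gives $\limsup_{x\downarrow0}x\mu(x)\le\theta\rho\,l(z)$ for every $z>0$, and we let $z\downarrow0$.

\paragraph{Lemma~\ref{lem:round}.}
Here $t_0\ge\rho$. For (ii) it is therefore enough that a fixed positive fraction of the tickets pay at most $\rho$ at every positive load. For $k=\infty$, all tickets $u\le\theta\rho/H$ do, and (i) is immediate. For finite $k$, we have $\beta\le B:=(\rho+\theta\sqrt H)^2$, so all tickets $u\le\theta/(\rho B^{k-1})$ pay $p_{k-1}\le\rho$. The prices $p_j$ are continuous in $x$. Hence $t(\cdot,u)$ is continuous at $x$ unless $\mu(x)u/(\theta+u)$ equals one of them, which happens for at most $k$ tickets.

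\section{A Common Random Price Is Not Enough}

Suppose that the planner draws a single one-price tax at random and applies it to everyone, while $\alpha$ is chosen without seeing the draw. The argument of \cite{BMN} adapts to show that the expected cost of the worst equilibrium can still be at least $\frac14\sqrt H\cdot\OPT$.

Let $x=1/H$ and $l=l_{x,H}$, so that $l(x)=1$ and $l(1)\le2$. Let $T$ be the random price at load $x$. If $\Pr[T\le\sqrt H]\ge1/2$, take $\alpha=\sqrt H$ on $[0,x]$ and $\alpha=0$ elsewhere. With probability at least $1/2$ the load $x$ is an equilibrium of cost $1$, while $\OPT\le SC(0)=1/\sqrt H$.

Otherwise choose $K$ with $\Pr[\sqrt H<T\le K]\ge1/2$, and take $\alpha=K$ on $[0,x]$ and $\alpha=\sqrt H$ elsewhere. With probability at least $1/2$ the load $x$ is an equilibrium of cost $1+\sqrt H(1-1/H)\ge\sqrt H$, while $\OPT\le2$. The improved exponent in Theorem~\ref{thm:upper} thus requires that different agents face different prices at the same time.

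\end{document}
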